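# A COMPLEXITY DICHOTOMY FOR ROUNDING WITH FINITE-MEMORY SWITCHING COSTS IN MIXED-INTEGER OPTIMAL CONTROL ON EQUIDISTANT GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an equidistant grid, a relaxed control can be rounded at minimal sequence independent cost in polynomial time, whereas general sequence dependent costs make the problem $\mathcal{NP}$-hard. We determine which sequence dependent terms can be added to arbitrary stage costs without losing polynomial solvability. Each mode carries one of $q$ labels, the costs depend on the labels only, and the added term is a fixed function of finitely many consecutive labels. The number of modes is part of the input, and the allowed integrated control deviation is any fixed rational $\theta>1/2$. With vanishing constraints, or with $q\ge3$, the problem is polynomial if the added term is separable and strongly $\mathcal{NP}$-hard otherwise. With $q=2$ and no vanishing constraints, it is polynomial for the larger class of multimodular terms and strongly $\mathcal{NP}$-hard otherwise. The classification covers all finite costs. It also covers forbidden patterns under a connectivity assumption, which holds for minimum and maximum dwell times of at least two intervals.

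**Key words.** Mixed-Integer Optimal Control, Switching Costs, Vanishing Constraints, Computational Complexity, Multimodularity

**AMS subject classifications.** 49M25, 68Q25, 90C11, 90C27, 90C60

## 1. Introduction.

The decomposition approach to Mixed-Integer Optimal Control Problems (MIOCPs) computes a relaxed control and then rounds it [14]. On an equidistant grid with $N$ intervals and $M$ modes, a *relaxed control* is a matrix $\alpha\in[0,1]^{N\times M}$ with row sums one. One seeks $\omega\in\{0,1\}^{N\times M}$ with row sums one and

$$\Big|\sum_{s=1}^t(\alpha_{s,i}-\omega_{s,i})\Big|\le\theta\qquad\text{for all }t\in[N],\ i\in[M].\tag{1.1}$$

For MIOCPs with mode dependent state constraints one adds the vanishing constraint condition [10]

$$\omega_{t,i}=1\ \Rightarrow\ \alpha_{t,i}>0.\tag{VC}$$

The remaining freedom can be used to reduce switching costs. The shortest path method of [1] does so in time exponential in $M$, and minimum dwell times are treated in [17]. Bestehorn and Kirches [2] showed by a matching argument that sequence independent costs can be minimized in polynomial time, with or without (VC). They also proved strong $\mathcal{NP}$-hardness for sequence dependent costs, by storing a traveling salesman instance in the cost function.

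That reduction does not decide the complexity of any particular switching rule, such as a start-up cost or a limit on the running time of one actuator. We therefore ask: *which fixed sequence dependent terms can be added to sequence independent costs without losing polynomial solvability, and does the answer depend on* (VC)*?*

Related results concern individual cost functions. Minimizing changeovers under deadlines is $\mathcal{NP}$-hard for an unbounded number of job families [4]. Minimizing color changes in the binary paint shop problem is $\mathcal{NP}$-hard as well [3]; this is close to counting the switches of one actuator under (VC). Dürr and Hurand [6] describe the feasible schedules of two kinds of unit jobs by difference constraints, an idea we use in Section 3.

The form of our question comes from valued constraint satisfaction [5, 11]. The dichotomies known there allow costs on arbitrary tuples of variables and do not apply here. In fact, for Boolean variables they make penalizing disagreement easy and rewarding it hard. For two labels without (VC) we find the reverse.

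### 1.1. Contribution.

We answer the question for all time-invariant costs of finite memory on a fixed set of mode labels (Theorem 2.8). If infinite costs occur, the hardness statements need Assumption 2.2.

With (VC), or with at least three labels, every cost outside a class that reduces to sequence independent ones is strongly $\mathcal{NP}$-hard. For two labels without (VC) there is exactly one larger tractable class, unless $\mathcal P=\mathcal{NP}$. It consists of the multimodular costs, which we handle by submodular minimization. Table 1 lists examples.

**Table 1.** *Complexity of rounding when a fixed rule on the labels is added to arbitrary stage costs (Corollary 6.4). "Hard" means strongly $\mathcal{NP}$-hard.*

| Rule | $q=2$, no (VC) | (VC) or $q\ge3$ |
|---|---|---|
| Transition cost $g(a)+h(b)$ | polynomial | polynomial |
| Maximum dwell time $L\ge2$ | polynomial | hard |
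| Squared moving sum | polynomial | hard |
| Number of switches | hard | hard |
| Minimum dwell time $L\ge2$ | hard | hard |

### 1.2. Structure of the Remainder.

Section 2 defines the problems and states the classification. Section 3 contains the algorithms. Section 4 shows how a relaxed control can enforce counting requirements, and Sections 5 and 6 derive the hardness results from this. Section 7 concludes.

### 1.3. Notation.

We write $[N]=\{1,\dots,N\}$ and call the grid intervals *slots*. For a word $w$ and a set $S$ of slots, $|w_S|_a$ is the number of occurrences of the letter $a$ in $S$. The set $\{s,\dots,t\}$ is abbreviated $s{:}t$. For a binary string $x$, its sum is $|x|$ and its complement is $\bar x$. We call $\alpha_{t,i}$ the *mass* of mode $i$ at slot $t$.

## 2. Rounding with finite-memory switching costs.

### 2.1. The rounding problems.

Fix $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$, a memory length $k\ge1$, and a function $\varphi:\Sigma^{k+1}\to\mathbb Q\cup\{\infty\}$. For $w\in\Sigma^n$ let

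$$\Phi(w):=\sum_{t=1}^{n-k}\varphi(w_t,\dots,w_{t+k}).$$

In a typical application the modes enumerate all combinations of several discrete inputs, and $\Sigma$ lists the positions of the actuator that is subject to a switching rule.

**Definition 2.1** (Rounding problems). *An instance of* CIA$(\varphi,\theta)$ *consists of a rational relaxed control $\alpha$, labels $\tau:[M]\to\Sigma$, and stage costs $c\in\mathbb Q^{[N]\times\Sigma}$. A binary control is* feasible *if it satisfies* (1.1). *Its* word *$w$ is given by $w_t=\tau(i)$ for $\omega_{t,i}=1$. The task is to minimize*

$$\sum_{t=1}^N c_{t,w_t}+\Phi(w)$$

*over the feasible controls, or to report that none has finite cost. In* CIA-VC$(\varphi,\theta)$, *feasibility also requires* (VC).

A word is *admissible* if it has length greater than $k$ and finite $\Phi$. The next assumption is used only for hardness, and it holds whenever $\varphi$ is finite.

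**Assumption 2.2.**

a) *For all admissible $x,y$ there is a word $z$ such that $xzy$ is admissible.*

b) *For all $a,b\in\Sigma$ there are $v,v'\in\Sigma^k$ such that $vav'$ and $vbv'$ are admissible.*

### 2.2. Separable and multimodular costs.

Boundary effects do not influence the complexity, so we evaluate $\Phi$ between two copies of the same context.

**Definition 2.3** (Return costs, separability). *A* return cost *is a function $F:\Sigma^n\to\mathbb Q\cup\{\infty\}$ of the form $F(x)=\Phi(uxu)$ with $u\in\Sigma^k$ and $n\ge1$. It is* separable *if $F(x)=\sum_tf_t(x_t)$ for some $f_t:\Sigma\to\mathbb Q\cup\{\infty\}$. We call $\varphi$ separable if all its return costs are.*

**Lemma 2.4.** *If $F$ is not separable, then there are $x,y$ and a position $t$ such that exchanging $x_t$ and $y_t$ strictly increases $F(x)+F(y)$ from a finite value.*

*Proof.* Otherwise $\operatorname{dom}F=\{F<\infty\}$ is closed under exchanges, so it is a product set. Since exchanges can be undone, they preserve $F(x)+F(y)$. Thus, on $\operatorname{dom}F$, the effect of changing one letter does not depend on the other letters, and $F$ is separable. ∎

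For $x,y\in\{0,1\}^n$ we define the *alternating split* $\lceil x,y\rceil$, $\lfloor x,y\rfloor$. Both strings agree with $x$ where $x$ and $y$ agree. On the other positions, the first reads $1,0,1,\dots$ and the second reads $0,1,0,\dots$. This has the following consequence.

**(S)** On every interval, the sums of $\lceil x,y\rceil$ and $\lfloor x,y\rfloor$ are, in some order, the floor and the ceiling of the sum of $(x+y)/2$.

**Definition 2.5** (Multimodularity). *A function $F:\{0,1\}^n\to\mathbb Q\cup\{\infty\}$ is* multimodular *if*

$$F(\lceil x,y\rceil)+F(\lfloor x,y\rfloor)\le F(x)+F(y)\quad\text{for all }x,y.\tag{2.1}$$

*For $q=2$ we call $\varphi$ multimodular if all its return costs are.*

Separable functions satisfy (2.1) with equality. In terms of partial sums, (2.1) is discrete midpoint convexity. The following known result shows that the definition agrees with the notion of Hajek [9], see [13].

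**Proposition 2.6** ([7], [12, Chapter 7]). *Extend $F$ by $\infty$ to $\mathbb Z^n$. Then* (2.1) *holds if and only if $\hat F(X):=F(X_1-X_0,\dots,X_n-X_{n-1})$ is submodular on $\mathbb Z^{n+1}$ with respect to the componentwise minimum and maximum.*

Although there are infinitely many return costs, both properties of $\varphi$ can be checked.

**Proposition 2.7.** *Separability and multimodularity of $\varphi$ are decidable in time polynomial in the size of its table of values.*

*Proof.* Read $uxu$ and $uyu$ in parallel. One parity bit suffices to produce their alternating split along the way. Form a digraph whose vertices record this bit and the last $k$ letters of all four words. An arc extends the first two words by one letter each, provided both new windows have finite cost. Its weight is the cost of these two windows minus the cost of the other two, possibly $-\infty$.

Violations of (2.1) correspond to walks of negative weight from a vertex $(0,u,u,u,u)$ to a vertex $(\cdot,u,u,u,u)$. They are detected by reachability and shortest path computations. For separability, drop the bit, let each arc choose whether to exchange the two letters, and use Lemma 2.4. ∎

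**Theorem 2.8.** *Let $\theta>1/2$ be a fixed rational number, or let $\theta=\frac{2M-3}{2M-2}$ with $M\ge3$.*

a) *If $\varphi$ is separable, then* CIA$(\varphi,\theta)$ *and* CIA-VC$(\varphi,\theta)$ *are solvable in polynomial time.*

b) *If $q=2$ and $\varphi$ is multimodular, then* CIA$(\varphi,\theta)$ *is solvable in polynomial time.*

c) *Under Assumption 2.2, each of the two problems is strongly $\mathcal{NP}$-hard whenever it is not covered by* a) *or* b).

The second choice of $\theta$ is the one in [2, Theorem 6.2]. From now on $\theta$ is as in Theorem 2.8, which is the combination of Theorems 3.2, 3.4, 5.1 and 6.3.

## 3. Solving rounding problems with separable or multimodular costs.

We may assume $N>k$, since otherwise all controls can be enumerated. The first step replaces $\Phi$ by return costs.

A *pattern* prescribes the letters of at most $2kq^k$ slots, such that each maximal run of unprescribed slots is directly preceded and followed by the same prescribed word of length $k$. There are polynomially many patterns.

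**Lemma 3.1.** *Every $w\in\Sigma^N$ fits a pattern. On the words fitting a given pattern, $\Phi$ is a constant plus one return cost for each run.*

*Proof.* Start with $j=1$. Let $u$ be the subword of length $k$ starting at $j$, and let $l$ be the start of its last occurrence. Prescribe both occurrences, and continue with $j=l+1$ until $l=N-k+1$. No $u$ is used twice, so this yields a pattern.

For the second claim, a window of length $k+1$ meets at most one run. The windows meeting a run $x$ with context $u$ are exactly those of $uxu$. ∎

Let $A_i(t)=\sum_{s\le t}\alpha_{s,i}$. Condition (1.1) says that the number of activations of mode $i$ up to slot $t$ lies between

$$L_i(t):=\max\{0,\lceil A_i(t)-\theta\rceil\}\quad\text{and}\quad U_i(t):=\lfloor A_i(t)+\theta\rfloor.$$

We set $L_i(0)=U_i(0)=0$. Both sequences are nondecreasing, and $L_i\le U_i$ because $\theta>1/2$.

**Theorem 3.2.** *If $\varphi$ is separable, both rounding problems are solvable in polynomial time.*

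*Proof.* For a fixed pattern the cost is a sum of stage costs, where the value $\infty$ excludes a letter. This is the setting of [2, Theorem 5.4], which we restate as a flow problem.

Each slot $t$ supplies one unit. It has an arc to a node $(i,t)$ for every mode $i$ permitted at $t$, priced with the stage cost. The arc from $(i,t)$ to $(i,t+1)$, or to the sink if $t=N$, has bounds $L_i(t)$ and $U_i(t)$. Integral flows correspond to the feasible controls that use only permitted modes. We compute a minimum cost flow for every pattern and keep the best. ∎

Without (VC), the modes can be eliminated. The next lemma adapts [6, Section 3] to the presence of optional activations.

**Lemma 3.3.** *A word $w$ belongs to a control satisfying* (1.1) *if and only if, for all $a\in\Sigma$ and $0\le s<t\le N$,*

$$|w_{s+1:t}|_a\ge\sum_{\tau(i)=a}\max\{0,L_i(t)-U_i(s)\},\qquad |w_{1:t}|_a\le\sum_{\tau(i)=a}U_i(t).\tag{3.1}$$

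*Proof.* Necessity is immediate. For sufficiency fix $a$, and let $T$ be the set of slots carrying $a$. For $\tau(i)=a$ and $1\le p\le U_i(N)$, join the activation $(i,p)$ to the slots of $T$ in the nonempty interval

$$S_{i,p}=\{t\in[N]: L_i(t-1)<p\le U_i(t)\}.$$

Call $(i,p)$ *necessary* if $p\le L_i(N)$. The intervals of all other activations end at $N$.

The first sum in (3.1) counts the necessary activations with $S_{i,p}\subseteq\{s+1,\dots,t\}$. Applying it to the components of a union of such intervals gives Hall's condition. Hence some matching $\mathcal M$ covers the necessary activations.

Now let $\emptyset\ne Q\subseteq T$ and $t=\max Q$. By the second inequality, at least $|T\cap[t]|$ activations have intervals starting no later than $t$. Those without a neighbor in $Q$ end before $t$. They are therefore necessary, and $\mathcal M$ matches them into $(T\cap[t])\setminus Q$. Thus $Q$ has at least $|Q|$ neighbors, and some matching covers $T$.

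In a bipartite graph, if a subset of each color class can be covered by a matching, then one matching covers both subsets [15, Theorem 16.8]. Such a matching assigns a mode to every slot of $T$ and respects all bounds $L_i,U_i$ with $\tau(i)=a$. We do this for each letter. ∎

For nonempty $R\subseteq\{0,1\}^n$, the *hull* $H(R)$ consists of all binary strings whose sum on each interval lies between the minimum and the maximum of that sum over $R$. We call $R$ *closed* if it is empty or equals $H(R)$.

**Theorem 3.4.** *If $q=2$ and $\varphi$ is multimodular, then* CIA$(\varphi,\theta)$ *is solvable in polynomial time.*

*Proof.* We first show that the domain of a return cost $F$ is closed. By Proposition 2.6, $\operatorname{dom}\hat F$ is a sublattice, and it is invariant under adding constants. Let $z\in H(\operatorname{dom}F)$ have partial sums $Z_0,\dots,Z_n$. For all $s,t$ there is $X^{st}\in\operatorname{dom}\hat F$ with $X^{st}_t=Z_t$ and $X^{st}_s\le Z_s$. Hence $Z=\max_t\min_sX^{st}$ lies in $\operatorname{dom}\hat F$. The extreme interval sums over $\operatorname{dom}F$ can be computed by dynamic programming over the last $k$ letters.

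Fix a pattern and put $X_t=|w_{1:t}|_1$, $X_0=0$. As there are only two letters, $|w_{s+1:t}|_0=t-s-(X_t-X_s)$. The following conditions are therefore explicit bounds on differences $X_t-X_s$:

- $w$ is binary and fits the pattern;
- each run lies in the domain of its return cost;
- the inequalities (3.1) hold.

Their integer solutions form a lattice, on which the cost is submodular by Lemma 3.1 and Proposition 2.6. We discard patterns with no solution or with an infinite constant.

Encoding $X$ by $\{(t,p):1\le p\le X_t\}$ gives a family of sets that is closed under union and intersection and is described by explicit implications. Submodular functions can be minimized over such families in polynomial time [15, Section 49.3]. We take the best word over all patterns and recover a control by Lemma 3.3. ∎

## 4. Encoding counting requirements in a relaxed control.

From here on let Assumption 2.2 hold, and fix a return cost $F(x)=\Phi(uxu)$ on $\Sigma^n$ that is not identically $\infty$. Both hardness proofs pass through the following problem.

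**Definition 4.1** (Count system). *A* count system *consists of:*

- *a sequence of slots with stage costs, each slot having a list of one letter (*fixed*) or two letters (*free*);*
- *disjoint* blocks *of $n$ consecutive slots;*
- requirements *$(a,S,m)$, where $S$ is a nonempty set of free slots with $a$ in their lists and $0\le m\le|S|$. Requirements with the same letter have disjoint sets.*

*A* solution *is a word that respects the lists and satisfies $|w_S|_a=m$ for every requirement. Its cost is the sum of the stage costs and of the values of $F$ on the blocks.*

Without (VC) a relaxed control can address only intervals. Moreover, for large $\theta$ much mass is needed to force a single activation. The next definition accounts for both restrictions.

**Definition 4.2** (Nested system). *A count system is* nested *if each requirement comes with an interval $I\supseteq S$, its* span, *and some fixed slots outside the blocks are designated as* markers, *each with letter $0$ or $1$, such that:*

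(N1) *Spans of the same letter $a$ are disjoint or strictly nested. The set $S$ consists of those free slots of $I$ that have $a$ in their list and lie in no smaller span of letter $a$.*

(N2) *Each span of letter $1$ contains a marker $0$. Each other span contains a marker $1$.*

(N3) *No span of letter $0$ contains a marker $0$.*

**Lemma 4.3.** *Deciding whether a count system has a solution of cost at most $K$ reduces in polynomial time to* CIA-VC$(\varphi,\theta)$. *For nested systems it also reduces to* CIA$(\varphi,\theta)$. *If $K$ and the stage costs are polynomially bounded and have a polynomially bounded common denominator, then all numerators and denominators produced are polynomially bounded.*

The proof first inserts fixed slots so that $\Phi$ acts only on the blocks. It then builds modes that enforce the requirements as lower bounds. Finally, stage costs make these bounds tight.

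*Proof. Step 1: contexts.* If the words $y^1,\dots,y^r$ end in $u$, then

$$\Phi(uy^1\cdots y^r)=\sum_j\Phi(uy^j).\tag{4.1}$$

Call $y$ a *loop* if it ends in $u$ and $uy$ is admissible. Given letters $a,b$, take $vav'$ from Assumption 2.2 b) and join it on both sides to an admissible word $uxu$ by a). Cutting at the copies of $u$ gives $y',y''$ such that $y'ay''$ and $y'by''$ are loops. By concatenation there is also a loop $e$ containing every letter.

Append fixed slots spelling $u$ to each block. Surround every other original slot by fixed slots that complete it to a loop for each letter of its list; for markers use the loop $e$. Finally add a *head* $ue\cdots e$ and a *tail* $e\cdots e$. Spans include the new slots between their ends.

By (4.1), on words respecting the lists, $\Phi$ is the sum of $F$ over the blocks plus finite terms that each depend on at most one slot. We cancel these terms by stage costs.

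We will define $\alpha$ and, for each requirement, an integer *surplus*. It is affine in the indicators of the events $w_t=a$ and has absolute value at most $N$. The following will hold.

(A) If the word of a feasible control respects the lists, all surpluses are nonnegative.

(B) A word respecting the lists is a solution if and only if all surpluses vanish. Every solution is the word of a feasible control.

*Step 2: auxiliary modes.* For each slot $t$ and each letter $a$ in its list, create a *private* mode with label $a$ and total mass $1/2$. If $t$ is in the head, this mass is placed at $t$. Otherwise it is placed in the head, except that under (VC) a small part $\eta$ is placed at $t$. A private mode satisfies (1.1) if it is never activated or is activated only at $t$. So private modes can serve all slots not used by the *demand* modes defined below.

Each slot of the head and the tail has room $1/2$ for the other masses placed there. We choose first the tail and then the head long enough to hold them. At the end, the mass missing from each row is split equally between two new modes with arbitrary labels. These never need to be activated.

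*Step 3: demand modes under* (VC). For a requirement $(a,S,m)$ create $m$ modes with label $a$. Each has mass $\eta$ at every slot of $S$. It also has mass $1/2$ in the head and mass $\theta$ in the tail, both on slots whose letter is not $a$. With $D$ demand modes in total, put

$$\eta=\min\{\theta-\tfrac12,\tfrac12\}/(N+D+2).$$

The masses $\eta$ then add up to at most $1/2$ in each row.

The total mass of a demand mode exceeds $\theta$, so it must be activated. By (VC) and the lists, this happens in $S$. Conversely, a single activation anywhere in $S$ satisfies (1.1): the accumulated mass is at most $\theta$ before the tail, and it lies in $[1/2,\theta+1]$ after the head. Thus (A) and (B) hold with the surplus $|w_S|_a-m$.

*Step 4: demand modes without* (VC). Let $\sigma$ be a marker, located in its loop as $e=e'\sigma e''$. Replace it by the *reservoir* $\sigma(e''e'\sigma)^r$ with $r\ge1$. This turns $e$ into $e^{r+1}$ and changes $\Phi$ by a constant, which we cancel. The slots of the reservoir with letter $\sigma$ are *spare*, and its other slots are *absorbed*.

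Put $p=\lfloor\theta\rfloor+1$, so that $0<p-\theta\le\min\{1,\theta\}$. A demand mode is specified by a label $a$, an interval $J=s{:}t$ containing a reservoir, and a set $Z\subset J$ of absorbed slots with letter $a$. With $D$ demand modes in total, put $\eta=(p-\theta)/(2D)$. The mode receives

- mass $p-\theta-\eta$ in the head,
- mass $\eta$ at $s$ and at $t$,
- mass $1$ at every slot of $Z$,
- mass $2\theta-1$ on spare slots in $J$.

By (1.1) it has at most $p-1$ activations before $s$ and at least $p+|Z|$ up to $t$. Hence it has at least $|Z|+1$ activations in $J$.

Conversely, activate it $p-1$ times in the head, on all of $Z$, and at one arbitrary further slot of $J$. The slots of $Z$ do not change its deviation, so we disregard them.

- Before $s$, both its accumulated mass and its count lie in $[0,\theta]$.
- From $s$ to $t-1$, the mass lies in $[p-\theta,p-1+\theta]$ and the count is $p-1$ or $p$.
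- From $t$ on, the mass is $p-1+\theta+\eta$ and the count is $p$.

So (1.1) holds. We make the head long enough to supply the $p-1$ slots with the right letter for every demand mode.

We create two kinds of demand modes.

1. For each reservoir and each letter $a\ne\sigma$, create one mode. Its interval $J$ is the reservoir, and $Z$ contains all but one of the slots with letter $a$ in it.
2. For each requirement $(a,S,m)$ with span $I$, create $m+f$ modes with $J=I$ and $Z=\emptyset$. Here $f$ counts the fixed, non-absorbed slots with letter $a$ that lie in $I$ but in no smaller span of letter $a$.

Define the surplus of a requirement with letter $a$ and span $I$ as $\sum(|w_{S'}|_a-m')$, summed over all requirements $(a,S',m')$ with span contained in $I$. The demand modes with label $a$ and $J\subseteq I$ need at least $\sum m'$ activations in $I$, plus one for every fixed slot of $I$ with letter $a$. Together with (N1) this gives (A).

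By induction over the spans, all surpluses vanish exactly when all requirements hold. In that case, give the absorbed slots to the modes of the first kind. For each requirement, give its $m$ slots of $S$ with letter $a$ and its $f$ fixed slots to its $m+f$ modes. This proves (B).

It remains to find room for the masses $2\theta-1$. Each spare slot offers room $1/2$, so $4p$ spare slots per mode suffice. Modes of the first kind use their own reservoir, and those of the second kind use the one provided by (N2).

By (N3), the number of demand modes with label other than $1$ does not depend on the lengths of the reservoirs. We can therefore first size the reservoirs with $\sigma=1$. This fixes the number of demand modes with label $1$, since the letter $1$ is absorbed in all other reservoirs. We then size those with $\sigma=0$. All lengths are polynomial. No endpoint of an interval $J$ is absorbed, and $D\eta\le1/2$, so no row sum exceeds one.

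*Step 5: penalties.* Let the integer $B$ bound $|K|$ and the absolute value of every finite cost so far. Put $W=2B+1$, and let $\rho$ be the number of requirements. Add $W$ times the sum of all surpluses to the cost, and add $W(1+\rho N)$ for each slot whose letter is not in its list. These are stage costs.

By (A) and (B), solutions keep their cost, while every feasible control whose word is not a solution costs at least $W-B>K$. The bounds on the numbers follow from the construction.

Finally, $N$ and $M$ can be chosen to depend on $\theta$ only through $\lfloor\theta\rfloor$. We may thus determine $M$ for $\lfloor\theta\rfloor=0$ and afterwards set $\theta=\frac{2M-3}{2M-2}$. ∎

We will build nested systems with stacks. A free slot $t$ has two *ports* $(t,a)$, one for each letter of its list. The *value* of $(t,a)$ is $1$ if $w_t=a$ and $0$ otherwise.

To *move* the port $(t,a)$ to a letter $b\ne a$, add a slot $t'$ with list $\{a,b\}$ and the requirement $(a,\{t,t'\},1)$. This determines $w_{t'}$, and $(t',b)$ has the same value as $(t,a)$.

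A *stack construction* appends slots from left to right and keeps one stack per letter. It obeys the following rules.

- Appending a free slot pushes its two ports onto the stacks of their letters.
- A requirement is created by popping ports from the top of one stack and prescribing the sum of their values. Its span runs from the slot of the lowest popped port to the last slot appended so far. In particular, the top port of a stack can be moved to any other stack.
- A marker $1$ is appended immediately after each block and after each free slot outside the blocks. No span lies within a block.
- Stack $1$ is popped only during an *unloading*. An unloading begins when stack $0$ is empty, appends a marker $0$, and then moves all ports of stack $1$ to other stacks. There are no other markers $0$.

**Lemma 4.4.** *A stack construction yields a nested system.*

*Proof.* When a requirement is created, every port of its letter pushed since the start of its span has been popped. A later span of that letter thus either starts earlier and contains this span, or starts after its end. It also follows that each port in a span is popped by the smallest span of its letter containing it. This is (N1). The third rule gives (N2) for letters other than $1$. The fourth gives (N2) for the letter $1$, and (N3). ∎

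## 5. Rounding problems with non-separable costs.

Under (VC), or with three stacks, any ports can be brought together in a requirement. A non-separable block then serves to copy a Boolean value.

**Theorem 5.1.** *Let Assumption 2.2 hold and let $\varphi$ not be separable. Then* CIA-VC$(\varphi,\theta)$ *is strongly $\mathcal{NP}$-hard. If $q\ge3$, so is* CIA$(\varphi,\theta)$.

*Proof.* Choose a non-separable return cost $F$, and take $x,y$ and a position $t_0$ from Lemma 2.4. Then $x$ and $y$ differ at $t_0$ and at further positions $t_1,\dots,t_r$ with $r\ge1$. We first use disjoint *groups* of ports with arbitrary letters, and demand that exactly one port of each group has value $1$.

Give a block the lists $\{x_t,y_t\}$ and the groups $\{(t_j,y_{t_j}),(t_{j+1},x_{t_{j+1}})\}$ for $1\le j<r$. These force the ports $(t_j,x_{t_j})$ with $j\ge1$ to have a common value $\zeta$. Let $\xi$ be the value of $(t_0,x_{t_0})$, and let $G(\xi,\zeta)$ be the resulting value of $F$. Then $G(0,0)$ and $G(1,1)$ are finite, and

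$$G(1,1)-G(0,1)<\lambda<G(1,0)-G(0,0)$$

for some rational $\lambda$. By stage costs we subtract

$$G(0,0)+\lambda\xi+\big(G(1,1)-G(0,0)-\lambda\big)\zeta.$$

The block now costs zero if it reads $x$ or $y$, and a positive amount otherwise. Four of its ports are unused. At cost zero, two *positive* ports indicate the state $x$ and two *negative* ports indicate the state $y$.

We reduce from exact cover by 3-sets [8], assuming that every element lies in some set. For each set take two blocks, and form a group from a positive port of the first and a negative port of the second. At cost zero both blocks have the same state, and three positive ports remain. Assign them to the three elements of the set. For each element, form a group from the ports assigned to it. Cost zero is attainable if and only if an exact cover exists.

To obtain a count system, move every grouped port whose letter is not $1$ to the letter $1$. Each group then becomes a requirement with $m=1$.

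For $q\ge3$ we use a stack construction instead. Append all blocks and collect all ports on stack $1$. For each group in turn, unload stack $1$, sending the ports of the group to stack $2$ and all others to stack $0$. Pop all of stack $2$ with prescribed sum $1$, and move the ports of stack $0$ back. The system has polynomial size and is nested by Lemma 4.4. Lemma 4.3 gives both claims. ∎

## 6. Rounding problems with non-multimodular costs.

Let $q=2$. Moves between two stacks cannot reorder ports, so we need a planar reduction. We describe it by *programs* acting on a binary string. A program is a fixed sequence of steps of the following types, each at a specified position.

- *Replace* a substring of length $r$ by any string of length $r'$ whose sum is larger by $d$. Here $r,r'\ge0$ and $d$ are specified, with $r+r'\ge1$ and $-r\le d\le r'$.
- *Charge* the value of $F$ on a substring of length $n$, or an affine function of the string.

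A *run* is a sequence of choices for which all replacements are possible. Its cost is the sum of the charges. For example, a program can insert or delete a constant bit, or a *pair*, by which we mean two adjacent bits with sum one.

**Lemma 6.1.** *A program starting from the empty string can be translated in polynomial time into a nested system whose solutions correspond to its runs and have the same costs.*

*Proof.* Keep the string as the values on stack $1$, from bottom to top. Affine charges are then stage costs. For any other step, unload stack $1$ onto stack $0$ and move the ports back. They return in the order of the string, and the slot that returns a bit carries that bit as its letter. To charge $F$, declare the $n$ slots returning the substring to be a block.

For a replacement, interrupt the return when the $r$ old bits are on top of stack $0$. Append $r'$ free slots, whose letters are the new bits. Their ports on stack $0$ have the complementary values. Pop $r+r'$ ports from stack $0$ with prescribed sum $r'-d$, which says that the sum has grown by $d$. Then resume the return. Lemma 4.4 applies. ∎

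A relation $R\subseteq\{0,1\}^m$ is *testable* if some program has the following properties on every input $x\in\{0,1\}^m$: each run ends with $x$ and has nonnegative cost, and a run of cost zero exists if and only if $x\in R$. A test can be applied to any substring of a longer string.

**Lemma 6.2.** *If $F$ is not multimodular, then one of the binary relations $x_1\le x_2$ and $x_1\ge x_2$ is testable.*

We first obtain a non-closed relation, by an argument familiar from discrete convex analysis [12, Chapter 7]. We then reduce its arity without reordering coordinates.

*Proof.* Let $x,y$ violate (2.1), and let $\mu=(x+y)/2$. Choose a rational affine function $\ell\le F$ that maximizes $\ell(\mu)$. Charging $F-\ell$ tests $R_0=\{F=\ell\}$. By linear programming duality, $\mu$ lies in the convex hull of $R_0$. By (S), both strings of the alternating split lie in $H(R_0)$. If $R_0$ were closed, the left side of (2.1) would equal $2\ell(\mu)\le F(x)+F(y)$. So $R_0$ is not closed.

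The following operations preserve testability.

(T1) *Fixing a coordinate.* Insert the constant, run the test, and delete the constant.

(T2) *Projecting out the first or last coordinate.* Insert a pair at that end, run the test using its inner bit, and delete the pair.

(T3) *Passing from $R$ to $\{(a,b):(a,b,\bar b,b,\bar b,\dots)\in R\}$, or the mirror image of this operation.* Insert sufficiently many pairs after $b$ and run the test on the first $m$ bits. Then repeatedly delete the two bits following $a$ as a pair, until one bit follows $a$. These deletions are possible exactly if the bits after $a$ alternate, and the surviving bit is then $b$.

Let $R$ have minimal arity $m$ among the non-closed relations obtainable from $R_0$ by these operations. We claim that $m=2$. Unary relations are closed, so suppose $m\ge3$. The operations and the notion of closedness are symmetric under reversal and complementation, and we use these symmetries freely. Minimality and (T1) imply:

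$(*)$ If some elements of $R$ all agree in one coordinate, then their hull is contained in $R$.

Take $z\in H(R)\setminus R$. By minimality and (T2), flipping the first bit of $z$ gives an element of $R$, and so does flipping the last bit. If $z_1\ne z_m$, then fixing the middle coordinates yields a binary relation containing $00$ and $11$ but not $z_1z_m$. It is not closed, a contradiction. By complementation we may thus assume

$$z=1y1\notin R,\qquad 0y1\in R,\qquad 1y0\in R.$$

Since $z\in H(R)$, some $x\in R$ has $|x|\ge|z|$. It agrees in some coordinate with $0y1$ or with $1y0$, and by reversal we may assume the latter.

Let $E_0,\dots,E_m$ be the partial sums of $x-1y0$. Then $E_0=0$, $E_1\le0$ and $E_m\ge1$. Put $E'_j=\min\{1,\max\{0,E_j\}\}$, and define $x'$ so that $x'-1y0$ has the partial sums $E'_j$. Each difference $E'_j-E'_i$ lies between $0$ and $E_j-E_i$. Hence $x'\in H(\{x,1y0\})$, and $x'\in R$ by $(*)$. Moreover $|x'|=|z|$.

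It follows that $z\in H(\{x',0y1,1y0\})$. By $(*)$, the string $x'$ must differ from $z$ in every middle coordinate. So $E'_1,\dots,E'_{m-1}$ alternate, starting with $0$. This forces $y=0101\cdots$ and $x'=1\bar yx'_m$, and $E'_m=1$ determines $x'_m$.

- If $m$ is even, then $x'=1\bar y1$. It agrees with $0y1$ exactly in the last coordinate, and $z=\lceil x',0y1\rceil$. By (S) and $(*)$ we get $z\in R$, a contradiction.
- If $m$ is odd, then $x'=1\bar y0$. The strings $0y1$, $x'$ and $z$ show that (T3) yields a relation containing $00$ and $11$ but not $10$. This contradicts minimality.

Thus $m=2$. The non-closed binary relations are $\le$, $\ge$ and equality. Given a test for equality, replace $x_2$ by two bits with sum $x_2+1$. The first of them can be any bit that is at least $x_2$. Test it for equality with $x_1$, and undo the replacement. This tests $x_1\ge x_2$. ∎

**Theorem 6.3.** *Let Assumption 2.2 hold, let $q=2$, and let $\varphi$ not be multimodular. Then* CIA$(\varphi,\theta)$ *is strongly $\mathcal{NP}$-hard.*

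*Proof.* Choose a non-multimodular return cost and fix the test from Lemma 6.2. It has finitely many runs, so its nonzero costs are at least some rational $\delta>0$.

We reduce from vertex cover in planar graphs [8]. For a planar graph with vertex set $V$, a weak visibility representation can be computed in polynomial time [16]. Its vertices are disjoint horizontal segments. Each edge is a vertical segment that joins the segments of its endpoints and meets no other vertex segment.

Sweep a vertical line from left to right. Keep one pair $(z_v,\bar z_v)$ for each vertex segment meeting the line, ordered by height. Insert the pair where the segment begins and delete it where the segment ends. At each position, insertions precede the edges and deletions follow them.

When an edge $vv'$ is reached, the pairs of its endpoints are adjacent, say with $v$ first. Apply the test to the adjacent bits $(\bar z_v,z_{v'})$. For the relation $\le$, all tests can have cost zero exactly if $\{v:z_v=1\}$ is a vertex cover. For $\ge$, the same holds for $\{v:z_v=0\}$.

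Charge $\varepsilon=\delta/(|V|+1)$ for each vertex of the respective set. For $K\le|V|$, a run of cost at most $\varepsilon K<\delta$ exists if and only if there is a vertex cover of size at most $K$. Lemmas 6.1 and 4.3 finish the proof. ∎

This completes the proof of Theorem 2.8. We apply it to common switching rules.

**Corollary 6.4.**

a) *Let $k=1$ and let $\varphi$ be finite. Then $\varphi$ is separable if and only if $\varphi(a,b)=g(a)+h(b)$ for some $g,h$. For $q=2$ it is multimodular if and only if*
$$\varphi(0,1)+\varphi(1,0)\le\varphi(0,0)+\varphi(1,1).$$
*In particular, every nonzero, nonnegative switching cost matrix with zero diagonal makes both problems strongly $\mathcal{NP}$-hard.*

b) *A fixed minimum dwell time $L\ge2$ for the labels makes both problems strongly $\mathcal{NP}$-hard.*

c) *For $q=2$,* CIA$(\varphi,\theta)$ *is polynomial if $\varphi$ is a convex, possibly infinite, function of the sum of its arguments. This includes the squared sum and a fixed maximum dwell time $L\ge2$. These two rules are strongly $\mathcal{NP}$-hard under* (VC) *or for $q\ge3$.*

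*Proof.* By (S), convex functions of a window sum are multimodular. This gives the first statement of c).

For a), necessity follows from the return costs with $n=2$, using $x=00$ and $y=11$ in (2.1). An additive $\varphi$ is clearly separable. Under the displayed inequality, $\varphi(a,b)$ is an affine function plus a nonnegative multiple of $(a+b)^2$, so it is multimodular.

For b), take $k=L$ and forbid every run shorter than $L$ that is enclosed by other letters. Assumption 2.2 a) holds by prolonging the two adjacent runs, and b) holds with $v=a^k$, $v'=b^k$. For $u=0^k$, the words $0^L$ and $1^L$ have finite return cost, but their alternating split does not. So $\varphi$ is not separable, and for $q=2$ it is not multimodular.

For the rest of c), the squared sum is not separable because its return costs with $n=2$ contain the term $2kx_1x_2$. For the maximum dwell time, take $k=L$ and forbid constant windows. Assumption 2.2 a) holds by inserting letters that break both adjacent runs. Part b) holds with the alternating words $v=\cdots ba$ and $v'=ba\cdots$. In a common alternating context, the words $101\,1^{L-1}\,001$ and $100\,1^{L-1}\,101$ are admissible. Exchanging their third letters creates a run of length $L+1$, so $\varphi$ is not separable. ∎

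**Remark 6.5.** The sequence independent costs of [2] may depend on the mode and not only on its label. Theorem 3.2 allows this without change. Such costs can also enforce (VC), by a large price wherever $\alpha_{t,i}=0$. With them, and under Assumption 2.2, separability is therefore the boundary for both problems and every $q$.

## 7. Conclusion.

On equidistant grids we have classified the finite-memory switching rules that can be added to arbitrary label dependent stage costs, assuming connectivity when patterns are forbidden. Under vanishing constraints, and unless $\mathcal P=\mathcal{NP}$, the tractable rules are exactly the separable ones, which reduce to the matching problem of [2]. Without vanishing constraints, the feasible schedules of an on/off actuator form a lattice, and exactly the multimodular rules are tractable. Thus (VC) can change the complexity of rounding, as it does for maximum dwell times, whereas enlarging a fixed tolerance $\theta>1/2$ cannot.

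Our reductions use stage costs and an unbounded number of modes. The latter is unavoidable by [1]. The classification without stage costs remains open.
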